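# A Superpolynomial Lower Bound on the Spatial Range of Natural Policy Gradient Iterates in Networked LQR

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In networked LQR, the optimal gain decays over a distance that is polynomial in the conditioning of the problem. Xu and Qu showed that one step of Natural Policy Gradient (NPG) keeps a gain spatially decaying. We ask how local the whole trajectory is. For every large χ, we construct a problem on a grid whose norms, stability constants and inverse cost weights are at most χ. Its optimal gain is zero and its initial gain is 5-hop. Yet under every admissible, non-summable step-size schedule, NPG visits a gain at operator-norm distance more than one from every controller of range exp(c log²χ). For each radius from five up to this range, truncated NPG makes a truncation error above χ⁻² at some step. In the other direction, on graphs of polynomial growth, the decay length grows at most polynomially in the number of iterations, provided that the initial gain has finite range, the step is constant, admissible and at most one, and the iterates are uniformly stable. Our example shows that the degree of this polynomial must grow with the stability constant.**

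## I. Introduction

A controller for a large network is practical when each node needs only nearby states. Spatial decay explains when this restriction is cheap: under suitable assumptions, the optimal gain between two nodes falls off with their distance [2]–[5]. For nearest-neighbor dynamics, Shin et al. [4, Theorem 3.3] prove exponential decay with explicit constants. Their decay length is polynomial in the norms of the data, the stabilizability and detectability constants, and the inverse of the smallest input weight.

A method that learns the gain by policy optimization [6] needs its intermediate gains to be local as well. Xu and Qu [1] proved that one NPG step preserves sub-exponential decay, and used this to bound the error of one step of Truncated NPG (TNPG). Their estimate deteriorates rapidly when iterated, and they conjectured that the decay constant in fact stays bounded. The same issue appears in later work. Olsson et al. [7] prove decay of the value functions of a fixed controller. The convergence theorem of Yan and Shen [8] assumes that a decay property holds along the run. For networked Markov decision processes, Zhang et al. [9] give conditions under which a class of decaying policies is closed under policy iteration.

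NPG decreases the value matrix monotonically, so its iterates stay well conditioned, and it converges to a gain of polynomial decay length. This suggests a quantitative form of the conjecture: *if NPG starts from a local controller, do all of its iterates have polynomial decay length?*

**Contribution.** The answer is no. We construct problems of conditioning χ on which NPG moves from a 5-hop gain to the zero gain through a gain of range exp(c log²χ) (Theorem 7 and Corollary 8). One problem works for all admissible, non-summable step-size schedules. On the same problem, TNPG needs a radius of this size to keep its truncation errors below χ⁻².

We also prove an upper bound for constant steps, finite-range initial gains and $(L,\gamma)$-stable iterates. The decay length after $T$ steps is $O(T^{\beta})$ with $\beta=\beta(L,\gamma)$ (Theorem 9). For $\gamma=1/2$, the example forces $\beta$ to be at least of order $\log L$ (Corollary 10).

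To our knowledge, no earlier result separates the locality of NPG iterates from the polynomial locality of the optimal gain. Our example works by making NPG sensitive to its initialization. Vansover-Hager et al. [10] show that mirror descent can be exponentially sensitive on smooth convex objectives. Here the objective must be an LQR cost, and the sensitivity must exceed every power of its conditioning. Chains of stages that act at geometrically separated times were used by Li et al. [11] to slow down softmax policy gradient. Our upper bound uses the conjugation method of Combes and Thomas [12] and a matrix form of the usual telescoping analysis of NPG [13].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $M(i,j)$ for the block of $M$ indexed by nodes $i$ and $j$. Logarithms are natural unless a base is shown.

## II. Preliminaries

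### A. Problem Formulation

We use the setting of [1]. Let $\mathcal G$ be a finite connected graph with distance $d_{\mathcal G}$.

**Assumption 1.** *There are $C_P\ge1$ and $d>0$ such that $|\{j:d_{\mathcal G}(i,j)<\rho\}|\le C_P\rho^d$ for all nodes $i$ and all $\rho\ge1$.*

**Definition 2.** *A matrix $M$ is $\kappa$-hop if $M(i,j)=0$ whenever $d_{\mathcal G}(i,j)\ge\kappa$. The truncation $\mathcal T_\kappa(M)$ sets these blocks to zero.*

The dynamics are $x^+=Ax+Bu$, where $A$ and $B$ are 2-hop and $(A,B)$ is controllable. The stage cost is $x^\top Qx+u^\top Ru$, where $Q,R\succ0$ are block diagonal. We minimize the expected total cost over controllers $u=-Kx$, for an initial state with positive definite second moment. We write $K^*$ for the optimal gain and $A_K=A-BK$.

**Definition 3.** *A gain $K$ is $(L,\gamma)$-stable, where $L\ge1$ and $0<\gamma<1$, if $\|K\|\le L$ and $\|A_K^n\|\le L\gamma^n$ for all $n\ge0$.*

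### B. Policy Optimization

For a stabilizing $K$, let $\mathcal L_K(M)=\sum_{n\ge0}(A_K^\top)^nMA_K^n$ and

$$P_K=\mathcal L_K(Q+K^\top RK),\qquad R_K=R+B^\top P_KB,\qquad E_K=RK-B^\top P_KA_K.$$

The two algorithms are

$$\text{NPG: }K_{t+1}=K_t-\eta_tE_{K_t},\qquad\text{TNPG: }K_{t+1}=K_t-\eta_t\mathcal T_\kappa(E_{K_t}).$$

Put $\tau_t=\sum_{s<t}\eta_s$. A step is *admissible* if $0<\eta_t\le1/\|R_{K_t}\|$. An admissible NPG step multiplies the optimality gap by at most $1-c\eta_t$, where $c>0$ depends on the problem [6, Lemma 15]. Hence NPG converges when its steps are admissible and $\tau_t\to\infty$.

We use the matrix form of the cost-difference identity of [6].

**Lemma 4.** *If $K$ and $\bar K$ are stabilizing and $\Delta=K-\bar K$, then*

$$P_K-P_{\bar K}=\mathcal L_{\bar K}(\Delta^\top E_K+E_K^\top\Delta-\Delta^\top R_K\Delta).\tag{1}$$

Indeed, the argument of $\mathcal L_{\bar K}$ equals $P_K-A_{\bar K}^\top P_KA_{\bar K}-Q-\bar K^\top R\bar K$.

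### C. Spatially Decaying Matrices

**Definition 5** ([1])**.** *Fix $D>0$ and $\delta\in(0,1)$, and let $w(i,j)=\exp(Dd_{\mathcal G}(i,j)^\delta)$. The decay constant of $M$ is*

$$\alpha_w(M)=\max_i\sum_j\|M(i,j)\|w(i,j)+\max_j\sum_i\|M(i,j)\|w(i,j).$$

The Schur test bounds a spectral norm by the larger of the maximal row sum and the maximal column sum of the block norms. It gives

$$\|M-\mathcal T_\kappa(M)\|\le\alpha_w(M)e^{-D\kappa^\delta}.\tag{2}$$

For a real cosine polynomial $f$, let $\mathrm{Op}(f)$ be the symmetric $W\times W$ circulant with eigenvalue $f(\theta)$ at each frequency $\theta\in(2\pi/W)\mathbb Z$. We call these frequencies *grid points*. If $\deg f<W/2$, the entries of $\mathrm{Op}(f)$ at cyclic distance $n$ equal the $n$th Fourier coefficient of $f$.

**Lemma 6** (Bernstein's inequality [14])**.** *A trigonometric polynomial $f$ satisfies $\|f'\|_\infty\le(\deg f)\|f\|_\infty$. Consequently, if $\deg f\le W/(2\pi)$, then $\|f\|_\infty$ is at most twice the maximum of $|f|$ over the grid points.*

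The second statement holds because every $\theta$ is within $\pi/W$ of a grid point.

## III. Main Results

Our main result is a family of examples with $m$ stages. Each stage multiplies the range by $\lambda$, but it multiplies the inverse cost weights by only 32.

**Theorem 7.** *There is an absolute constant $\lambda_0$ such that the following holds for all integers $\lambda\ge\lambda_0$ and $m\ge21$. Put*

$$L=\lambda^{100},\qquad\sigma=\frac{1}{96\,\lambda^{50}32^{m}},\qquad\tau_*=\lambda^{50}32^m\log\lambda,\qquad\kappa_*=\lambda^{m-20}.$$

*There is a problem on a cylindrical grid ($C_P=9$, $d=2$), with two states and one input per node, together with a 5-hop gain $K_0$. The matrices $A$ and $B$ are block diagonal of norm one, $\sigma I\preceq Q,R\preceq I$, $K^*=0$, and $\|R_K\|\ge1$ for every stabilizing $K$.*

*Let $\eta_t\in(0,1]$ be any sequence with $\tau_t\to\infty$, and let $t_*$ be the first index with $\tau_{t_*}\ge\tau_*$. Then:*

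1. *Every NPG iterate from $K_0$ is $(L,1/2)$-stable and has $\|R_{K_t}\|=1$.*
2. *The NPG iterate $K_{t_*}$ satisfies $\|K_{t_*}-K'\|>1$ for every $\kappa_*$-hop gain $K'$. Hence $\alpha_w(K_{t_*})>\exp(D\kappa_*^\delta)$.*
3. *For each integer $5\le\kappa\le\kappa_*$, TNPG from $K_0$ with radius $\kappa$ has a step $t<t_*$ at which $\|E_{K_t}-\mathcal T_\kappa(E_{K_t})\|>\lambda^{-30}\sigma$.*

By part 1, the interval $(0,1]$ is exactly the set of admissible NPG steps. The problem is fixed before the schedule, so adaptive step rules are covered. The network is very large, and the theorem concerns bounds that are independent of network size, as the decay constants in [1] are required to be.

Balancing $\lambda$ against $m$ gives the superpolynomial bound.

**Corollary 8.** *There is an absolute $c>0$ such that, for every large $\chi$, Theorem 7 holds with*

$$L\le\chi,\qquad1/\sigma\le\chi,\qquad\tau_*\le\chi,\qquad\lambda^{-30}\sigma\ge\chi^{-2},\qquad\kappa_*\ge\exp(c\log^2\chi).$$

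*Proof.* Take $\lambda=\lfloor\chi^{1/100}\rfloor$ and $m=\lfloor\frac14\log_{32}\chi\rfloor$. □

Thus the polynomial locality of $K^*$ in [4] does not extend to NPG iterates. No bound of the form $\alpha_w(K_t)\le\exp(\mathrm{poly}(\chi))$ holds either.

The error term in [1, Theorem 9] is proportional to $\alpha_w(E_K)^2e^{-2D\kappa^\delta}$. By (2) and part 3, this quantity exceeds $\chi^{-4}$ somewhere on the TNPG trajectory, for every radius from 5 to $\exp(c\log^2\chi)$. Part 3 concerns truncation errors only. We do not claim that TNPG diverges.

The next result limits how fast the range can grow.

**Theorem 9.** *Suppose that Assumption 1 holds, $\|A\|,\|B\|,\|Q\|,\|R\|\le L$, $R\succeq\sigma I$ with $\sigma>0$, and $K_0$ is $\kappa_0$-hop. Run NPG with a constant step $0<\eta\le\min(1,1/\|R_{K_0}\|)$, and suppose that $K_0,\dots,K_T$ are $(L,\gamma)$-stable. Put $S=1+\min(\eta T,1/\sigma)$. Then*

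$$\|K_T(i,j)\|\le(L+1)\exp\Big(-\frac{d_{\mathcal G}(i,j)}{C_*S^\beta}\Big)\qquad\text{for all }i,j,\tag{3}$$

*where $\beta>0$ depends only on $(L,\gamma)$, and $C_*$ depends only on $(L,\gamma,\kappa_0,C_P,d)$.*

Summing (3) over balls and using $\max_{\rho\ge0}(D\rho^\delta-\rho/(2\xi))=O(\xi^{\delta/(1-\delta)})$ gives

$$\alpha_w(K_T)\le\exp\big(O(S^{\beta\delta/(1-\delta)})\big).$$

For comparison, iterating [1, Theorem 8] under the same stability assumption gives a bound that is triply exponential in $T$. For fixed $\sigma$, our bound is uniform in $T$, in agreement with the conjecture in [1].

Theorem 7, with $\lambda$ fixed and $m\to\infty$, shows that a uniform bound cannot depend only on the quantities in [1, Theorem 8], which do not include $\sigma$. It also shows that the exponent in (3) cannot be an absolute constant.

**Corollary 10.** *Let $L=\lambda^{100}$ for an integer $\lambda\ge\lambda_0$, and let $\gamma=1/2$. Every exponent for which Theorem 9 holds satisfies $\beta\ge\frac1{500}\log_2L$.*

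*Proof.* Apply (3) to the example with $\eta=1$ and $T=t_*$, and let $m\to\infty$. Then $\xi:=C_*S^\beta=O(32^{\beta m})$. The Schur test gives

$$\|K_T-\mathcal T_{\kappa_*}(K_T)\|=O\big((1+\xi)^3e^{-\kappa_*/(2\xi)}\big).$$

If $32^\beta<\lambda$, this tends to zero, contradicting part 2 of Theorem 7. □

## IV. Proof

### A. Proof of Theorem 7

In this subsection, the next one and the Appendix, $\lambda$ is sufficiently large, and $O(\cdot)$, $\gtrsim$ and $\asymp$ hide absolute constants. Put

$$\ell=\log\lambda,\qquad r_k=\lambda^{-50}32^{-k}.$$

**Example 11.** Every node has a state $(y,z)$, an input $u$ and a weight $r$. Its dynamics and stage cost are

$$y^+=u,\qquad z^+=y,\qquad\tfrac r3(u^2+y^2+z^2).$$

For each word $\omega\in\{1,\dots,\lambda\}^m$, form a strip with rows $0,\dots,3m+3$. Each row is a cycle of $W$ nodes, where $W=W(\lambda,m)$ is fixed below.

- Row $3k$, for $0\le k\le m+1$, is *main row $k$*. It has weight $r_k$, states $y_k,z_k\in\mathbb R^W$ and input $u_k$.
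- Row $3k+j$, for $1\le k\le m$ and $j\in\{1,2\}$, is *auxiliary row $(k,j)$*. It has weight $jr_{k-1}$ and input $v_{k,j}$.
- Rows 1 and 2 are *idle* and have weight 1.

Stack all $\lambda^m$ strips to form one cylindrical grid. In strip $\omega$, put

$$c_{k,1}=-\omega_k\lambda^{16},\qquad c_{k,2}=\lambda^{23}.$$

Call a controller *structured* if in each strip it has the form

$$u_k=\mathrm{Op}(f_k)\,y_{k+1}\quad(0\le k\le m),\qquad v_{k,j}=g_{k,j}\,(y_k-c_{k,j}z_{k+1}),$$

where the $f_k$ are real cosine polynomials, the $g_{k,j}$ are scalars, and all other inputs are zero. The initial controller $K_0$ has $f_0=\lambda^6\cos\theta$, $f_k=0$ for $k\ge1$, and $g_{k,j}=1$.

The gain $K_0$ is 5-hop, and the smallest entry on the diagonals of $Q$ and $R$ is $r_{m+1}/3=\sigma$. A structured closed loop has no directed cycle, so it is nilpotent and hence stable.

For a structured controller, put $q_{k,j}=jr_{k-1}g_{k,j}^2$ and $p_{-1}=0$. At each frequency $\theta$, define successively for $k=0,\dots,m$

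$$\begin{aligned}
\Phi_k(f)&=(r_k+p_{k-1})f^2+\sum_jq_{k,j}(f-c_{k,j})^2=a_kf^2-2b_kf+\zeta_k,\\
p_k&=\Phi_k(f_k).
\end{aligned}\tag{4}$$

Sums over $j$ are empty when $k=0$. Thus

$$a_k=r_k+p_{k-1}+\sum_jq_{k,j},\qquad b_k=\sum_jq_{k,j}c_{k,j},\qquad\zeta_k=\sum_jq_{k,j}c_{k,j}^2.$$

The following lemma, proved in the Appendix, reduces NPG to a scalar recursion.

**Lemma 12.** *In Example 11, $K^*=0$ and $\|R_K\|\ge1$ for every stabilizing $K$. If $K$ is structured, then so is $E_K$, with $f_k$ replaced by $a_kf_k-b_k$ and $g_{k,j}$ replaced by $jr_{k-1}g_{k,j}$. In that case the eigenvalues of $R_K$ are the numbers $1$ and $jr_{k-1}$ and the values of $a_k$ and $r_{m+1}+p_m$ at grid points.*

To treat NPG and TNPG together, we allow an error in the recursion:

$$\begin{aligned}
f_k(t+1)&=(1-\eta_ta_k(t))f_k(t)+\eta_tb_k(t)+\eta_te_k(t),\\
g_{k,j}(t+1)&=(1-\eta_tjr_{k-1})\,g_{k,j}(t).
\end{aligned}\tag{5}$$

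Let $t_k$ be the first index $t$ with $r_k\tau_t\ge\ell$, so that $t_m=t_*$. Call the errors *small* if, for all words, all $k$ and all $t<t_m$:

- $e_k(t)$ is continuous in $\theta$ and depends on the word only through $\omega_1,\dots,\omega_k$;
- $|e_k(t)|\le\varepsilon:=\lambda^{-30}r_m$.

Since $\tau_{t_m}\le2\ell/r_m$, the total error satisfies

$$\varepsilon\tau_{t_m}\le\lambda^{-29}.\tag{6}$$

**Lemma 13.** *If the errors are small, then for all words, all $\theta$, $0\le k\le m$ and $t\le t_m$,*

$$p_k(t)\le\lambda^{47}r_k,\qquad a_k(t)\le\lambda^{-2},\qquad|f_k(t)|\le2\lambda^{23}.\tag{7}$$

*If also $t\ge t_k$, then*

$$\sum_{s=t}^{t_m-1}\eta_sp_k(s)\le2f_k(t)^2+1.\tag{8}$$

*If all errors vanish, (7) holds for every $t$.*

This lemma is also proved in the Appendix. Its bounds do not multiply across stages, because the gains $f_1,\dots,f_m$ start at zero and the costs $p_k$ are essentially nonincreasing. The sensitivity to $\theta$ does multiply, as the next lemma shows. Its proof is in Section IV-B.

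**Lemma 14.** *If the errors are small, there are a word $\omega$ and frequencies $\theta',\theta''$ such that, in strip $\omega$,*

$$|\theta'-\theta''|\le\pi\lambda^{-m},\qquad f_m(t_m,\theta')=0,\qquad f_m(t_m,\theta'')=\lambda^4.$$

We now deduce the three parts of the theorem. NPG is the case $e_k=0$.

*Part 1.* Lemma 12 and (7) give $\|R_{K_t}\|=1$. Fix a strip and a frequency, and write $A_{K_t}=U+V$. Here $U$ is the weighted shift $y_k^+=f_ky_{k+1}$, and $V$ contains all other entries.

The range of $V$ has no main $y$-component, so $UV=0$. The longest path in $V$ goes from a main $y$ to a main $z$, then to an auxiliary $y$, and then to an auxiliary $z$. Hence $V^4=0$. The Schur test gives $\|V\|\le2\lambda^{23}$.

By (4), $p_k\ge r_i\,f_i^2f_{i+1}^2\cdots f_k^2$ for $i\le k$. With (7), this gives $\|U^n\|^2\le\lambda^{47}32^{1-n}$, and so $\|U^n\|\le\lambda^{24}2^{-n}$. Therefore

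$$\|A_{K_t}^n\|=\Big\|\sum_{i=0}^{\min(n,3)}V^iU^{n-i}\Big\|\le\lambda^{100}2^{-n}.$$

Finally, $\|K_t\|=\|BK_t\|\le1+\|U\|+\|V\|\le\lambda^{100}$.

*Choice of $W$.* The map $(f_k)_k\mapsto(a_kf_k-b_k)_k$ is polynomial, with degree and coefficients bounded in terms of $\lambda$ and $m$. It therefore has a Lipschitz constant $\Lambda_1(\lambda,m)$ on the cube $|f_k|\le2\lambda^{23}$. For NPG, it follows that $f_m(t_m,\cdot)$ has Lipschitz constant

$$\Lambda=\lambda^6\exp(\Lambda_1(\tau_*+1))$$

for every word and every schedule. Fix any integer $W\ge\max\{\pi\Lambda,\ 2\pi(2m+1)\lambda^m\}$.

*Part 2.* Suppose that $K'$ is $\kappa_*$-hop and $\|K_{t_*}-K'\|\le1$. In the strip given by Lemma 14, take the submatrix of $-K'$ that maps $y_{m+1}$ to $u_m$. Average it over simultaneous cyclic shifts of rows and columns, and symmetrize it. Neither operation increases its distance from $\mathrm{Op}(f_m(t_m))$.

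The result is $\mathrm{Op}(F)$ for a cosine polynomial $F$ of degree less than $\kappa_*$, with $|F-f_m(t_m)|\le1$ at grid points. By Lemma 6 and (7), $\|F\|_\infty\le6\lambda^{23}$.

The grid points nearest to $\theta'$ and $\theta''$ are at most $2\pi\lambda^{-m}$ apart. Since $W\ge\pi\Lambda$, the values of $F$ at these points differ by at least $\lambda^4-4$. Bernstein's inequality gives

$$\lambda^4-4\le2\pi\lambda^{-m}\cdot\lambda^{m-20}\cdot6\lambda^{23}=12\pi\lambda^3,$$

which is false for large $\lambda$. The bound on $\alpha_w$ follows from (2).

*Part 3.* Consecutive main rows are at distance three. By induction and Lemma 12, the TNPG iterates are structured with $\deg f_k\le\kappa-4$. To see the inductive step, note that $a_kf_k-b_k$ has degree at most $(2m+1)\kappa\le W/(2\pi)$. Truncation deletes its harmonics above $\kappa-4$ and leaves the auxiliary rows unchanged.

Thus (5) holds with $e_k$ equal to the deleted part. This function is continuous and depends on the word only through $\omega_1,\dots,\omega_k$. By Lemma 6,

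$$\|e_k(t)\|_\infty\le2\|E_{K_t}-\mathcal T_\kappa(E_{K_t})\|.$$

If part 3 failed, the errors would be small, because $2\lambda^{-30}\sigma\le\varepsilon$. Lemma 14, (7) and Bernstein's inequality, applied to $f_m(t_m)$ itself, would then give $\lambda^4\le2\pi\lambda^3$. This is again false. □

### B. Proof of Lemma 14

The cost $p_{k-1}$ pulls $f_k$ toward zero until that cost has died out. The two auxiliary rows push $f_k$ in opposite directions and fade at different rates. The final value of $f_k$ is therefore a difference of two large terms, whose ratio depends on when the pull ended. We choose $\omega_k$ so that these terms cancel inside a short interval of frequencies.

We first record some elementary estimates. By (5),

$$g_{k,j}(s)^2-g_{k,j}(s+1)^2=\eta_sq_{k,j}(s)\,(2-\eta_sjr_{k-1}).$$

Hence, for $t\le t'$,

$$\tfrac12\big(g_{k,j}(t)^2-g_{k,j}(t')^2\big)\le\sum_{s=t}^{t'-1}\eta_sq_{k,j}(s)\le g_{k,j}(t)^2.\tag{9}$$

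Since $r_{k-1}=32r_k$, we also have

$$g_{k,j}(t_k)^2\le\lambda^{-64}.\tag{10}$$

Finally, if $0\le x_s\le\lambda^{-2}$ and $\sum_sx_s=O(\ell)$, then

$$\prod_s(1-x_s)\asymp\exp\Big(-\sum_sx_s\Big).\tag{11}$$

Given $\omega_1,\dots,\omega_k$, call a closed interval $I\subset[0,\pi]$ *$k$-good* if

- (G1) $f_k(t_k,\cdot)$ maps $I$ onto $[0,\lambda^4]$, and
- (G2) $\sum_{s=t_k}^{t_m-1}\eta_sp_{k-1}(s)\le3$ throughout $I$.

We construct a $k$-good interval of length at most $\pi\lambda^{-k}$ by induction on $k$. The case $k=m$ proves the lemma.

For $k=0$, equations (5), (6) and (11) give $f_0(t_0,\theta)=\Pi\lambda^6\cos\theta+O(\lambda^{-29})$, where $\Pi\asymp\lambda^{-1}$. By continuity, some interval satisfies (G1). Condition (G2) is trivial.

Now let $1\le k\le m$, and let $I$ be $(k-1)$-good. Write $[x]$ for the first index $t$ with $r_{k-1}\tau_t\ge x\ell$. Then

$$[1]=t_{k-1},\qquad[32]=t_k,\qquad r_{k-1}\tau_{[x]}=x\ell+O(r_{k-1}).$$

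Choose $\theta^0,\theta^1\in I$ at which $f_{k-1}([1])$ equals $0$ and $\lambda^4$, respectively.

*Step 1: when the pull ends.* On $I$, conditions (G2), (9) and (10) show that the sum of $\eta_s(a_{k-1}(s)-r_{k-1})$ over $[1]\le s<t_m$ is $O(1)$. By (6), (9) and (10), the sum of $\eta_s(|b_{k-1}(s)|+|e_{k-1}(s)|)$ over the same range is $O(\lambda^{-29})$. Solving (5) and using (11), we obtain

$$f_{k-1}(t)=\Pi(t)\,f_{k-1}([1])+O(\lambda^{-29}),\qquad\Pi(t)\asymp\lambda e^{-r_{k-1}\tau_t},\tag{12}$$

for $[1]\le t\le[32]$ and $\theta\in I$.

In particular, $|f_{k-1}([32])|\le1$. By (8), condition (G2) for stage $k$ holds on all of $I$.

Put $M(x)=\sum_{s=[x]}^{t_k-1}\eta_sp_{k-1}(s)$. We claim that

$$M(5)=O(1)\text{ on }I,\qquad M(1)\le1\text{ at }\theta^0,\qquad M(4)\ge\lambda\text{ at }\theta^1.\tag{13}$$

The first bound follows from (8), because (12) gives $f_{k-1}([5])=O(1)$. The second follows directly from (8).

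For the third, (12) gives $f_{k-1}(s,\theta^1)\gtrsim\lambda^{3/4}$ for $[4]\le s<[17/4]$. Over this range, $\sum_s\eta_sr_{k-1}\ge1$. Since $p_{k-1}\ge r_{k-1}f_{k-1}^2$, we get $M(4)\gtrsim\lambda^{3/2}$ at $\theta^1$.

*Step 2: the ratio of the two pushes.* Since $f_k(0)=0$, equations (5) and (6) give

$$f_k(t_k)=c_{k,1}\phi_1+c_{k,2}\phi_2+O(\lambda^{-29}),\qquad\phi_j=\sum_{t<t_k}\eta_tq_{k,j}(t)\prod_{t<s<t_k}(1-\eta_sa_k(s)).\tag{14}$$

The functions $\phi_j$ are positive and continuous in $\theta$, and they are at most one by (9). They do not depend on $\omega_k,\dots,\omega_m$, because $a_k$ and $q_{k,j}$ do not.

By (9),

$$\sum_{s<t_k}\eta_s\big(r_k+q_{k,1}(s)+q_{k,2}(s)\big)=\ell+O(1).$$

Suppose that $x\in\{1,5\}$ and $M(x)=O(1)$. By (11), the product in (14) is then $\gtrsim\lambda^{-1}$ for every $t\ge[x]$. By (9)–(11), the sum of $\eta_tq_{k,j}(t)$ over $[x]\le t<t_k$ is $\gtrsim\lambda^{-2jx}$. Thus $\phi_j\gtrsim\lambda^{-2jx-1}$, and (13) gives

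$$\phi_1\gtrsim\lambda^{-11}\text{ on }I,\qquad\phi_2(\theta^0)\gtrsim\lambda^{-5}.\tag{15}$$

At $\theta^1$, the terms with $t<[4]$ contribute at most $e^{-\lambda}$ to $\phi_2$, by (9) and (13). For $t\ge[4]$, the inequality $1-2x\le(1-x)^2$ gives

$$\frac{q_{k,2}(t)}{q_{k,1}(t)}\le2\prod_{s<t}(1-\eta_sr_{k-1})^2\le2\lambda^{-8}.$$

Hence $\phi_2(\theta^1)\le2\lambda^{-8}\phi_1(\theta^1)+e^{-\lambda}$.

Put $\Psi=\lambda^7\phi_2/\phi_1$. The last bound and (15) give $\Psi(\theta^1)=O(1/\lambda)$ and $\Psi(\theta^0)\gtrsim\lambda^2$. For large $\lambda$, therefore,

$$\Psi(\theta^1)<\tfrac12,\qquad\Psi(\theta^0)>\lambda+\tfrac12.$$

*Step 3: choosing $\omega_k$.* Move from $\theta^1$ to $\theta^0$. For $i=0,\dots,\lambda$, let $\vartheta_i$ be the first point at which $\Psi=i+\frac12$. These points occur in order. Hence some $i\in\{1,\dots,\lambda\}$ satisfies $|\vartheta_i-\vartheta_{i-1}|\le|I|/\lambda$. Set $\omega_k=i$. Then (14) becomes

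$$f_k(t_k)=\lambda^{16}\phi_1\cdot(\Psi-i)+O(\lambda^{-29}).$$

By (15), $\lambda^{16}\phi_1\gtrsim\lambda^5$. So $f_k(t_k)$ is negative at $\vartheta_{i-1}$ and exceeds $\lambda^4$ at $\vartheta_i$. By continuity, a closed interval between these points satisfies (G1). It satisfies (G2) by Step 1. This completes the induction. □

### C. Proof of Theorem 9

In this subsection, $C,C_1,C_2\ge1$, $c\in(0,1]$ and the constants in $O(\cdot)$ depend only on $(L,\gamma)$. The value of $C$ may change between occurrences. Write $P_t=P_{K_t}$ and $E_t=E_{K_t}$. For $t\le T$, stability gives $\|\mathcal L_{K_t}(M)\|\le C\|M\|$ and $\|P_t\|,\|E_t\|\le C$.

The main step is a bound on the natural gradient that involves neither $\sigma$ nor the dimension.

**Lemma 15.** *Under the hypotheses of Theorem 9, $\|E_t\|\le C/(1+\eta t)$ for $t<T$.*

*Proof.* By (1),

$$P_t-P_{t+1}=\eta\,\mathcal L_{K_{t+1}}\big(E_t^\top(2I-\eta R_{K_t})E_t\big).$$

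By induction, $P_t$ is nonincreasing and $\eta R_{K_t}\preceq I$. Hence

$$\eta E_t^\top E_t\preceq P_t-P_{t+1}\preceq C\eta\|E_t\|^2I.\tag{16}$$

Put $\Delta_s=K_s-K_T$. Using (1) with $\bar K=K_T$, and $\Delta_{s+1}=\Delta_s-\eta E_s$, we get

$$\eta(P_s-P_T)\preceq\mathcal L_{K_T}\big(\Delta_s^\top\Delta_s-\Delta_{s+1}^\top\Delta_{s+1}+\eta^2E_s^\top E_s\big).$$

Summing over $s<t$ and using (16) gives

$$\eta t\,(P_t-P_T)\preceq\mathcal L_{K_T}(\Delta_0^\top\Delta_0+\eta P_0)\preceq CI.\tag{17}$$

Direct substitution shows that

$$E_{s+1}=(I-\eta R_{K_s})E_s+B^\top(P_s-P_{s+1})A_{K_{s+1}}.$$

So every unit vector $x$ satisfies

$$\|E_{s+1}x\|\le\|E_sx\|+C_1\eta\|E_s\|^2.\tag{18}$$

Let $t<T$ maximize $t\|E_t\|$, and put $g=\|E_t\|$. It suffices to show $\eta tg\le C$, so assume $\eta tg>1/(4C_1)$. Then $n=\lfloor1/(8C_1\eta g)\rfloor$ is at most $t/2$. By maximality, $\|E_s\|\le2g$ for $t-n\le s\le t$.

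Choose a unit vector $x$ with $\|E_tx\|=g$. For the same values of $s$, (18) gives $\|E_sx\|\ge g-4C_1\eta g^2n\ge g/2$. By (16) and (17),

$$\frac{g}{32C_1}\le\frac{(n+1)\eta g^2}{4}\le x^\top(P_{t-n}-P_T)x\le\frac{2C}{\eta t}.$$

This bounds $\eta tg$. □

Now fix a node $j$ and a number $h\in(0,1]$. For a block matrix $M$, define $M^\pm$ by

$$M^\pm(i,i')=e^{\pm h(d_{\mathcal G}(i,j)-d_{\mathcal G}(i',j))}M(i,i'),$$

and put $\nu(M)=\max_\pm\|M^\pm-M\|$. Both maps preserve sums and products, and they fix $Q$ and $R$. Also $\nu(M^\top)=\nu(M)$. By the Schur test,

$$\nu(A),\ \nu(B),\ \nu(K_0)\le\mu:=C_0h,$$

where $C_0\ge1$ depends only on $(L,\kappa_0,C_P,d)$.

Put $\nu_t=\nu(K_t)$. Suppose that $t<T$ and $\nu_t+\mu\le c$, with $c$ sufficiently small. For either sign, set

$$V=K_t^\pm-K_t,\qquad\tilde V=(K_t^\top)^\pm-K_t^\top,\qquad Y=P_t^\pm-P_t.$$

Apply the map to the Lyapunov equation for $P_t$, and subtract the original equation. Since $A_{K_t}^\pm=A_{K_t}-BV+O(\mu)$, and similarly for the transpose, we get

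$$Y=A_{K_t}^\top YA_{K_t}+\tilde VE_t+E_t^\top V+Z,\qquad\|Z\|\le C\big(\mu+\nu_t^2+(\mu+\nu_t)\|Y\|\big).$$

Solve this with $\mathcal L_{K_t}$ and absorb the term containing $\|Y\|$. The result is

$$\|Y\|\le C(\|E_t\|\nu_t+\nu_t^2+\mu).$$

The formula for $E_t$ gives $E_t^\pm-E_t=R_{K_t}V+O(\mu+\|Y\|)$. Using $\|I-\eta R_{K_t}\|\le1-\eta\sigma$ and Lemma 15, we conclude that

$$\nu_{t+1}\le\Big(1-\eta\sigma+\frac{C_2\eta}{1+\eta t}\Big)\nu_t+C_2\eta(\nu_t^2+\mu).\tag{19}$$

A product of $n\le T$ consecutive linear factors in (19) is at most

$$e^{C_2}(1+\eta n)^{C_2}e^{-\sigma\eta n}\le CS^{C_2}e^{-\eta n/(2S)}.$$

Here we used $e^{-\sigma\eta n}\le e^{1-\eta n/S}$, which follows from the definition of $S$. As long as the smallness condition holds at earlier times, (19) therefore gives

$$\nu_t\le G\Big(\mu+\max_{s<t}\nu_s^2\Big),\qquad G=CS^{C_2+1}\ge1.$$

Choose $h$ so that $\mu=c/(4G^2)$. If $\nu_s\le2G\mu$, then $\nu_s^2\le\mu$ and $\nu_s+\mu\le c$. By induction, $\nu_t\le2G\mu\le1$ for all $t\le T$.

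Hence $\|K_T^+\|\le L+1$. The $(i,j)$ block of $K_T^+$ is $e^{hd_{\mathcal G}(i,j)}K_T(i,j)$, which proves (3) with $\beta=2C_2+2$. □

## V. Conclusion

A local initial gain, a zero optimal gain and polynomial conditioning do not give NPG iterates a polynomial range. The range can reach $\exp(c\log^2\chi)$ under every admissible, non-summable schedule. An analysis of TNPG that needs a small truncation error at every step inherits this lower bound.

Under the hypotheses of Theorem 9, the worst-case decay length is polynomial in the number of iterations. For $\gamma=1/2$, the best exponent is at least of order $\log L$, while our proof gives an exponent polynomial in $L$. We have not closed this gap. Our results also leave open whether TNPG can converge with a polynomial radius despite its truncation errors.

## Appendix

### A. Proof of Lemmas 12 and 13

*Proof of Lemma 12.* Under $K=0$, a node of weight $r$ has value $\frac{2r}3y^2+\frac r3z^2$. Denote this value matrix by $P^*$. Then $B^\top P^*A=0$, so the natural gradient vanishes at $K=0$. Moreover, $R^*:=R+B^\top P^*B$ is the diagonal matrix of node weights.

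By (1), every stabilizing $K$ satisfies

$$X:=P_K-P^*=\mathcal L_K(K^\top R^*K)\succeq0.$$

Hence $K^*=0$, $R_K=R^*+B^\top XB\succeq R^*$, and $E_K=R^*K-B^\top XA_K$. The idle rows give $\|R_K\|\ge1$.

Define

$$H(x,u)=u^\top R^*u+(Ax+Bu)^\top X(Ax+Bu).$$

The symmetric matrix $X$ is uniquely determined by the Lyapunov equation $x^\top Xx=H(x,-Kx)$. Also $-E_Kx=\frac12\nabla_uH(x,-Kx)$ and $R_K=\frac12\nabla_u^2H$.

Let $K$ be structured. The strips decouple, and the real Fourier basis diagonalizes every $\mathrm{Op}(f_k)$. We may therefore work in one strip at one frequency, with scalar variables. Consider the candidate

$$x^\top Xx=\sum_{k=0}^mp_ky_{k+1}^2+\sum_{k,j}q_{k,j}(y_k-c_{k,j}z_{k+1})^2.$$

For this candidate,

$$H=\sum_{k=0}^{m+1}(r_k+p_{k-1})u_k^2+\sum_{k,j}\Big(q_{k,j}(u_k-c_{k,j}y_{k+1})^2+jr_{k-1}v_{k,j}^2\Big)+\|u_{\rm idle}\|^2.$$

By (4), substituting the structured controls returns $x^\top Xx$. So the candidate is correct. Differentiating $H$ in the inputs gives the stated forms of $E_K$ and $R_K$. □

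*Proof of Lemma 13.* Initially $p_k(0)\le96\lambda^{46}r_k$. At any time, the first bound in (7) for all $k$ implies the second, since $a_0=r_0$ and $a_k\le r_k+(\lambda^{47}+3)r_{k-1}$ for $k\ge1$.

We prove the first bound by induction on time. Suppose that it holds up to time $t<t_m$. Write $\Phi_{k,t}$ for the quadratic (4) at time $t$, and put $E=a_k(t)f_k(t)-b_k(t)$ and $e=e_k(t)$. Since $\eta_ta_k(t)\le1$,

$$\begin{aligned}
\Phi_{k,t}(f_k(t+1))&=p_k(t)-2\eta_tE(E-e)+\eta_t^2a_k(t)(E-e)^2\\
&\le p_k(t)+\eta_t(e^2-E^2)\le p_k(t)+\eta_t\varepsilon^2.
\end{aligned}\tag{20}$$

We claim that

$$r_{k+1}+p_k(t+1)\le\Gamma_k\,\big(r_{k+1}+p_k(t)\big),\qquad\Gamma_k=\exp\Big(\eta_t\varepsilon^2\sum_{i=1}^{k+1}r_i^{-1}\Big).\tag{21}$$

This is trivial for $k=-1$. Suppose it holds for $k-1$. The $q_{k,j}$ are nonincreasing in time, so $\Phi_{k,t+1}\le\Gamma_{k-1}\Phi_{k,t}$ pointwise. By (20), the left side of (21) is at most

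$$\Gamma_{k-1}\big(1+\eta_t\varepsilon^2/r_{k+1}\big)\big(r_{k+1}+p_k(t)\big).$$

This proves (21).

Multiply (21) over all times up to $t$. By (6), the total exponent is at most $2\tau_{t_m}\varepsilon^2/r_{m+1}\le64\lambda^{-59}$. Hence

$$p_k(t+1)\le2\big(r_{k+1}+p_k(0)\big)\le\lambda^{47}r_k,$$

which closes the induction.

The error-free update $\bar f=(1-\eta_ta_k)f_k+\eta_tb_k$ is a convex combination of $f_k$, zero and the $c_{k,j}$. Therefore $|f_k(t)|\le\lambda^{23}+\varepsilon\tau_t\le2\lambda^{23}$. This proves (7). If the errors vanish, the same argument with $\varepsilon=0$ applies at all times.

It remains to prove (8). Fix a time $s<t_m$, and omit the indices $k$ and $s$. By (4),

$$2fE=p+af^2-\zeta\ge p-\zeta.$$

Since $\Phi\ge0$, we have $b^2\le a\zeta$, and hence $E^2\le ap$. Using $\eta a\le1/2$, we obtain

$$\bar f^2=f^2-2\eta fE+\eta^2E^2\le f^2-\tfrac12\eta p+\eta\zeta.$$

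By (7), $f_k(s+1)^2\le\bar f^2+4\lambda^{23}\eta\varepsilon$. Sum these inequalities over $t\le s<t_m$.

For $t\ge t_k$, the estimates (9) and (10), which use only the recursion for $g_{k,j}$, give $\sum_s\eta_s\zeta_k(s)\le2\lambda^{-18}$. Together with (6), this yields

$$\sum_{s=t}^{t_m-1}\eta_sp_k(s)\le2f_k(t)^2+4\lambda^{-18}+8\lambda^{-6}\le2f_k(t)^2+1.\qquad\square$$
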